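\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm I}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normf}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\hP}{\hat{\mathbf P}}
\newcommand{\hM}{\hat{\mathbf M}}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bN}{\mathbf N}
\newcommand{\bS}{\mathbf S}
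\newcommand{\bt}{\mathbf t}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\err}{\boldsymbol\eta}
\renewcommand{\Pr}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}

\title{Private PCA via Matrix Coherence with One Noisy Scalar}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of d'Orsi and Novikov that the top-$r$ singular subspace of a matrix can be estimated privately with error governed by its rank-$r$ coherence and its spectral gap. Their algorithm tests the gap, estimates the coherence on a logarithmic scale with gap-dependent noise, and then perturbs the spectral projector. We show that a single ratio of the two parameters has bounded \emph{global} sensitivity. It therefore suffices to multiply the projector by a noisy copy of this ratio and add Gaussian noise of fixed variance. The analysis has no abort step, no gap assumption and no case distinction.

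We also recover their guarantees for eigenspaces, low rank approximation and the coherence of the output. The proof applies directly to $n\times m$ matrices and gives the stated bound whenever $n=O(m)$. For $n\gg m$ we show that the bound as originally stated is false, and we prove it with the necessary correction.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that the entries of $M\in\R^{n\times m}$ are sensitive, and that we wish to publish the span of its $r$ leading left singular vectors under $(\eps,\delta)$-differential privacy \cite{DMNS06}. In the basic version of the problem, adjacent inputs differ by at most $1$ in one entry. Definition~\ref{def:adj} gives the more general notion that we use. If $U\in\R^{n\times r}$ holds the singular vectors and $\hP$ is the published rank-$r$ projector, the error is $\norm{(\Id-\hP)U}$, the sine of the largest angle between the two spaces.

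Worst-case guarantees for this task deteriorate with the dimension. Hardt and Roth \cite{HR13} and Hardt and Price \cite{HP14} showed that noisy power iteration does much better when all singular vectors of $M$ are spread out. Hardt and Roth asked whether it is enough for the leading ones to be spread out. D'Orsi and Novikov \cite{dON25} answered this question in terms of the following parameter, which goes back to \cite{CR09}.

\begin{definition}[Rank-$r$ coherence]
Let $P$ and $Q$ be the projectors onto the top-$r$ left and right singular spaces of $M$, and let $\norm{\cdot}_{\max}$ be the largest absolute value of an entry. Then
\[
\mu_r(M):=\max\Big\{\frac nr\norm{P}_{\max},\ \frac mr\norm{Q}_{\max}\Big\}\ \ge 1 .
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 1.5]{dON25}}; see Section~\ref{sec:tall} for $n\gg m$]\label{thm:dn}
Some efficient $(\eps,\delta)$-differentially private algorithm outputs a rank-$r$ projector $\hP$ that satisfies, with probability $0.99$,
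\[
\norm{(\Id-\hP)U}\le O\bigg(\frac{\sqrt{r\mu_r(M)+\log(1/\delta)}}{\sigma_r-\sigma_{r+1}}\cdot\frac{\sqrt{\log(1/\delta)}}{\eps}\bigg).
\]
\end{theorem}

We know of no proof other than the original one. The later coherence-based algorithms of \cite{NEN26,LNEN26} protect entire rows and have different guarantees.

The proof in \cite{dON25} adds Gaussian noise to $P$. The right amount of noise depends on the gap and the coherence, both of which are private, and most of the work goes into using them safely. First, the gap is privatized and tested, and the algorithm aborts if it is small (their Lemma~5.3). Second, the coherence is shown to be multiplicatively stable when the gap is large, and its logarithm is privatized with noise that depends on the gap estimate (Lemmas~5.4 and~5.6). Third, since either estimate can fail, the stages are joined by a composition lemma of propose--test--release type (Lemma~B.5). We show that all three steps can be replaced by adding noise to one number of bounded sensitivity.

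\subsection{Main result}

Throughout, $0<\eps,\delta\le1$, which is the range in which \cite{dON25} use the Gaussian mechanism.

\begin{theorem}[Private singular subspace estimation]\label{thm:main}
Let $1\le r\le\min\{n,m\}$, $\Delta>0$ and $L=\log(4/\delta)$. Algorithm~\ref{alg:proj} is $(\eps,\delta)$-differentially private for $\Delta$-adjacent inputs. On every $M\in\R^{n\times m}$ it outputs a rank-$r$ projector $\hP$ that satisfies, with probability at least $1-e^{-8n}$,
\[
\norm{(\Id-\hP)U}\le 120\cdot\frac{\Delta\sqrt{\max\{1,n/m\}\cdot r\mu_r(M)+L}}{\sigma_r-\sigma_{r+1}}\cdot\frac{\sqrt L}{\eps}.
\]
\end{theorem}

For $\Delta=1$ and $n=O(m)$ this gives Theorem~\ref{thm:dn}.\footnote{We have $L=O(\log(1/\delta))$ for $\delta\le0.99$. For larger $\delta$, Theorem~\ref{thm:dn} is trivial: output $P$ with probability $0.99$ and a fixed projector otherwise.} The algorithm computes two singular value decompositions. Its analysis uses four standard facts: the Gaussian and truncated Laplace mechanisms, Weyl's inequality, and the bound on the norm of a Gaussian matrix. It uses no result of \cite{dON25}.

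The eigenvector version \cite[Corollary 1.6]{dON25} also follows, without the private bound on $\norm M$ used there.

\begin{corollary}[Private eigenspace estimation]\label{cor:eig}
For symmetric inputs with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $r<n$, Theorem~\ref{thm:main} holds with the top $r$ eigenvectors in place of the singular vectors (also in the definition of $\mu_r$) and with the gap $\lambda_r-\lambda_{r+1}$.
\end{corollary}

\paragraph{Low rank approximation and coherence of the output.}
For symmetric matrices, \cite[Theorem 5.1]{dON25} supplements Theorem~\ref{thm:dn} with a private rank-$r$ approximation of $M$ whose coherence is comparable to that of $M$. We prove this statement as well, as Theorem~\ref{thm:general}.

\subsection{Rectangular matrices}\label{sec:tall}

Theorem~\ref{thm:dn} is stated in \cite{dON25} for all shapes, and is proved there for symmetric matrices. The general case is referred to the embedding $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. The rank-$2r$ coherence of this matrix is at least $(n+m)/(2\min\{n,m\})$, so the reduction can lose a factor when $n$ and $m$ are far apart. Theorem~\ref{thm:main} shows that nothing need be lost for wide matrices. For tall matrices the loss is real.

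\begin{proposition}\label{prop:tall}
Let $n\ge2$ and $m\ge1$. For $x\in\{\pm1\}^n$ let $M_x=\frac1{2m}x\mathbf 1_m^\top$, so that $\mu_1(M_x)=1$ and $\sigma_1-\sigma_2=\frac12\sqrt{n/m}$. No algorithm that is $(1,0.1)$-differentially private for $1$-adjacent inputs achieves error at most $1/4$ with probability $0.99$ on every $M_x$ with $r=1$. For $m=1$, privacy for single entries suffices for this conclusion.
\end{proposition}

On these inputs Theorem~\ref{thm:dn} would promise error $O(\sqrt{m/n})$. So its statement must be corrected for $n\gg m$, and the factor $\max\{1,n/m\}$ in Theorem~\ref{thm:main} cannot be replaced by one of smaller order.

\subsection{Organization}

Section~\ref{sec:tech} explains the idea and its relation to earlier work, Section~\ref{sec:future} lists open questions, and Section~\ref{sec:prelim} fixes notation. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:sens} and~\ref{sec:proj}, and the supplementary guarantees in Sections~\ref{sec:lowrank} and~\ref{sec:coh}. Appendix~\ref{sec:deferred} proves Corollary~\ref{cor:eig} and Proposition~\ref{prop:tall}. Appendix~\ref{sec:background} states the standard facts.

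\section{Techniques}\label{sec:tech}

Take $\Delta=1$. Let $\gamma$ be the gap, and let $\rho$ be the largest norm of a column of $P$ or $Q$. For square matrices, $\rho=\sqrt{r\mu_r(M)/n}$.

\paragraph{Inverting the local sensitivity.}
Between adjacent inputs the projectors move by at most about $\rho/\gamma$. This is the noise level we need, but it is unstable: when the gap is small, the projectors can jump, and $\rho$ with them. We work instead with its regularized reciprocal
\[
s=\frac{(\gamma-1)_+}{\rho+a},\qquad a>0 .
\]
The projectors move by $O(1/s)$. Since $\rho$ is a norm of the projectors, it also moves by $O(1/s)$. In the quotient rule for $s$, the change in $\rho$ appears multiplied by $s$, so these two factors cancel. Hence $s$ changes by $O(1/a)$ on \emph{every} adjacent pair, however small the gap is. Neither the gap nor the coherence has to be estimated.

\paragraph{Scaling the signal instead of the noise.}
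Subtracting bounded noise from $s$ gives a private value $\bt$ that always lies in $[0,s]$. We then release $\bt P$ plus Gaussian noise of fixed variance. The value $\bt=0$ is allowed and yields a uniformly random subspace, so no test is needed.

We also never need $\bt$ to be within a constant factor of $s$. The error $s-\bt$ is $O(L/(a\eps))$, and the Gaussian matrix has norm $O(\sqrt{nL}/\eps)$. For $a=\sqrt{L/n}$ these agree, so we can count $(\bt-s)P$ as part of the noise. This choice of $a$ is the source of the additive $L$ in Theorem~\ref{thm:main}.

\paragraph{What is borrowed.}
Perturbing the projector after privately bounding the gap is due to Dwork, Talwar, Thakurta and Zhang \cite{DTTZ14}. It is an instance of privately bounding local sensitivity \cite{DL09,KRSY14,Vad17}. The bound $\rho/\gamma$ on the movement of the projector is from \cite{dON25}, and we rederive it by Wedin's argument \cite{Wed72}. For the top eigenvector of a graph, a similar bound appears in \cite{KVK25}, within a three-phase propose--test--release algorithm that adds truncated Laplace noise to the gap. The truncated Laplace mechanism is from \cite{GDGK20}. Sections~\ref{sec:lowrank} and~\ref{sec:coh} shorten the compression and rotation arguments of \cite{dON25}. Our contribution is the global sensitivity bound for $s$ and the algorithm it permits.

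\section{Future work}\label{sec:future}

Our argument needs a gap at position $r$. It does not address the question from \cite{dON25} of whether an output of dimension $r'>r$ can exploit the larger gap $\sigma_r-\sigma_{r'+1}$. It would also be interesting to know whether a ratio like $s$ can replace the iterative algorithms of \cite{NEN26,LNEN26} for row-level privacy.

\section{Preliminaries}\label{sec:prelim}

Bold letters are random, logarithms are natural, and $y_+=\max\{y,0\}$. We write $\norm\cdot$ for the Euclidean or spectral norm, $\normf\cdot$ for the Frobenius norm, and $\norm A_1=\sum_{i,j}|A_{ij}|$. A \emph{standard Gaussian matrix} has independent $N(0,1)$ entries. As in \cite{dON25}, running times ignore bit complexity.

For each input $M$ fix a singular value decomposition, breaking ties arbitrarily. If $M$ is symmetric, take it from an eigendecomposition. Set $\sigma_j=0$ for $j>\min\{n,m\}$. Let $U,V$ hold the top $r$ left and right singular vectors, and put
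\[
P=UU^\top,\quad Q=VV^\top,\quad \gamma=\sigma_r-\sigma_{r+1},\quad
\rho=\max\big\{\max_i\norm{Pe_i},\ \max_j\norm{Qe_j}\big\}.
\]
Primes denote the same objects for a second input $M'$. Error bounds that divide by $\gamma=0$ are vacuous. Since $P_{ij}=\langle Pe_i,Pe_j\rangle$, and likewise for $Q$,
\begin{equation}\label{eq:rho}
\rho^2=\max\{\norm P_{\max},\norm Q_{\max}\},\qquad\text{so}\qquad n\rho^2\le\max\{1,n/m\}\cdot r\mu_r(M).
\end{equation}

\paragraph{Differential privacy.}
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal A(M)\in\cE]\le e^\eps\,\Pr[\mathcal A(M')\in\cE]+\delta$ for all events $\cE$ and all adjacent $M,M'$.

\begin{definition}[Adjacency]\label{def:adj}
Matrices $M$ and $M'=M+E$ are \emph{$\Delta$-adjacent} if $\norm{EE^\top}_1\le\Delta^2$ and $\norm{E^\top E}_1\le\Delta^2$.
\end{definition}

For symmetric matrices this is \cite[Definition 4.2]{dON25}. For other matrices it is implied by that definition applied to their symmetric embeddings. It includes changing one entry by at most $\Delta$.

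Dividing the input by $\Delta$, \emph{we assume $\Delta=1$ in all algorithms and proofs}. Adjacent inputs then satisfy
\begin{equation}\label{eq:E}
\norm E^2\le\normf E^2=\Tr EE^\top\le1,\qquad
\normf{EV}^2=\langle E^\top E,Q\rangle\le\rho^2,\qquad
\normf{E^\top U}^2=\langle EE^\top,P\rangle\le\rho^2 .
\end{equation}
We use the public parameters
\begin{equation}\label{eq:params}
L=\log(4/\delta),\qquad a=\sqrt{L/n},\qquad \beta=4\sqrt L/\eps,\qquad \tau=2\beta\sqrt n .
\end{equation}

\section{Private subspace and low rank estimation}

In this section we prove Theorem~\ref{thm:main}, and then deduce the following statement.

\begin{theorem}\label{thm:general}
Let $\delta\le1/2$ and $0<p\le\delta/10$. For symmetric $M\in\R^{n\times n}$ put
\[
\alpha=\frac{\Delta\sqrt{r\mu_r(M)+\log(1/p)}}{\sigma_r-\sigma_{r+1}}\cdot\frac{\sqrt{\log(1/\delta)}}{\eps}.
\]
Algorithm~\ref{alg:lowrank} is $(\eps,\delta)$-differentially private for $\Delta$-adjacent symmetric inputs. It outputs a symmetric matrix $\hM$ of rank $r$. Let $\hP$ be the projector onto its column space. For an absolute constant $C$, with probability at least $1-p-2^{-n}$:
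\begin{enumerate}
\item[(i)] $\norm{(\Id-\hP)U}\le C\alpha$;
\item[(ii)] $\norm{M-\hM}\le\sigma_{r+1}+C\sigma_1\alpha$;
\item[(iii)] $\mu_r(\hM)\le C\big(\mu_r(M)+\log(n/p)/r\big)$;
\item[(iv)] if $\alpha\le1/C$, then $\mu_r(\hM)\ge\mu_r(M)/C-C\log(n/p)/r$.
\end{enumerate}
\end{theorem}

This is \cite[Theorem 5.1]{dON25}, except that (iv) appears there with the smaller quantity $\sqrt{\mu_r(M)}$ in place of $\mu_r(M)$.

\subsection{Sensitivity of the ratio}\label{sec:sens}

\begin{lemma}\label{lem:key}
Let $s=(\gamma-1)_+/(\rho+a)$. For all adjacent $M,M'$,
\[
s\,\normf{P-P'}\le\sqrt2\qquad\text{and}\qquad|s-s'|\le4/a .
\]
\end{lemma}

\begin{proof}
Put $X=(\Id-P')U$, $Y=(\Id-Q')V$ and $d=\max\{\normf X,\normf Y\}$. The matrix $R=(\Id-P')M'=M'(\Id-Q')$ has norm $\sigma'_{r+1}\le\sigma_{r+1}+1$, by Weyl's inequality (Fact~\ref{fact:weyl}). Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Multiplying $U\Sigma=(M'-E)V$ by $\Id-P'$, and $V\Sigma=(M'-E)^\top U$ by $\Id-Q'$, gives
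\[
X\Sigma=RY-(\Id-P')EV,\qquad Y\Sigma=R^\top X-(\Id-Q')E^\top U .
\]
Take Frobenius norms and use \eqref{eq:E}. We get $\sigma_rd\le(\sigma_{r+1}+1)d+\rho$, and therefore $sd\le1$. Since $\normf{P-P'}^2=2r-2\Tr PP'=2\normf X^2$, the first claim follows.

In the same way $\normf{Q-Q'}^2=2\normf Y^2$, so $|\rho-\rho'|\le\sqrt2\,d$ by the triangle inequality. Weyl's inequality gives $|\gamma-\gamma'|\le2$. Hence
\[
(\rho'+a)\,|s-s'|=\big|s(\rho'-\rho)+(\gamma-1)_+-(\gamma'-1)_+\big|\le\sqrt2\,sd+2\le4 .\qedhere
\]
\end{proof}

\subsection{Private projector estimation}\label{sec:proj}

\begin{mdframed}[nobreak=true]
\begin{algorithm}\label{alg:proj}
\textsc{ScaledProjector}\\
\textbf{Input:} $M\in\R^{n\times m}$, $r$, $\eps$, $\delta$.\\
\textbf{Output:} A rank-$r$ projector $\hP$.
\begin{enumerate}
\item Compute $P$ and $s=(\gamma-1)_+/(\rho+a)$.
\item Set $\bt=(s-\bz)_+$, where $\bz\in[0,2\tau]$ has density proportional to $e^{-L|z-\tau|/\tau}$.
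\item Set $\bS=\bt P+\beta\bG$, where $\bG$ is an independent $n\times n$ standard Gaussian matrix. Return the projector onto the top-$r$ left singular space of $\bS$.
\end{enumerate}
\end{algorithm}
\end{mdframed}

Note that $0\le\bt\le s$ and $s-\bt\le2\tau$ always hold.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Privacy.} It suffices to show that $\bS$ is private. Fix adjacent $M,M'$ and an event $\cE$, and let $\bt'=(s'-\bz)_+$. We first replace $P$ by $P'$, and then $\bt$ by $\bt'$:
\begin{align*}
\Pr[\bt P+\beta\bG\in\cE]
&\le e^{\eps/2}\,\Pr[\bt P'+\beta\bG\in\cE]+\delta/2\\
&\le e^{\eps/2}\big(e^{\eps/2}\,\Pr[\bt'P'+\beta\bG\in\cE]+\delta/6\big)+\delta/2\\
&\le e^{\eps}\,\Pr[\bt'P'+\beta\bG\in\cE]+\delta .
\end{align*}
The first line is the Gaussian mechanism (Fact~\ref{fact:gauss}) conditioned on $\bt$. It applies because $\bt\normf{P-P'}\le s\normf{P-P'}\le\sqrt2$. The second line is the truncated Laplace mechanism (Fact~\ref{fact:lap}) conditioned on $\bG$. It applies because $|s-s'|\le4/a=\eps\tau/(2L)$.

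\emph{Accuracy.} Write $\bS=sP+\bN$. By Fact~\ref{fact:norm}, with probability at least $1-e^{-8n}$ we have $\norm\bG\le6\sqrt n$, and so $\norm\bN\le2\tau+6\beta\sqrt n=10\beta\sqrt n$. Since $sP$ has rank at most $r$, Weyl's inequality gives $\norm{(\Id-\hP)\bS}=\sigma_{r+1}(\bS)\le\norm\bN$. The error $\err=\norm{(\Id-\hP)U}=\norm{(\Id-\hP)P}$ therefore satisfies
\[
s\err=\norm{(\Id-\hP)(\bS-\bN)}\le2\norm\bN\le20\beta\sqrt n .
\]
Using $\gamma\le1+s(\rho+a)$ and $\err\le1\le\beta\sqrt L$, we obtain
\[
\gamma\err\le1+20\beta\big(\sqrt n\,\rho+\sqrt L\big)\le21\beta\big(\sqrt n\,\rho+\sqrt L\big)\le120\,\frac{\sqrt L}{\eps}\sqrt{n\rho^2+L}.
\]
Now apply \eqref{eq:rho}.
\end{proof}

\subsection{Private low rank estimation}\label{sec:lowrank}

From here on $M$ is symmetric, so $P=Q$ and $\norm{M-PMP}=\sigma_{r+1}$.

\begin{mdframed}[nobreak=true]
\begin{algorithm}\label{alg:lowrank}
\textsc{CompressedMatrix}\\
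\textbf{Input:} Symmetric $M\in\R^{n\times n}$, $r$, $\eps$, $\delta$.\\
\textbf{Output:} A symmetric rank-$r$ matrix $\hM$.
\begin{enumerate}
\item Set $\hP=\textsc{ScaledProjector}(M,r,\eps/2,\delta/2)$.
\item Return $\hM=\hP\big(M+\frac\beta2(\bH+\bH^\top)\big)\hP$, where $\bH$ is an independent standard Gaussian matrix.
\end{enumerate}
\end{algorithm}
\end{mdframed}

\begin{proof}[Proof of Theorem~\ref{thm:general}: privacy, (i) and (ii)]
The output is a function of $\hP$ and $M+\beta\bH$. Each of these is $(\eps/2,\delta/2)$-private, the latter by \eqref{eq:E} and Fact~\ref{fact:gauss}. Privacy follows by basic composition (Fact~\ref{fact:comp}).

Condition on $\hP$. In an orthonormal basis of its range, $\hP\bH\hP$ is an $r\times r$ standard Gaussian matrix. So $\hM$ almost surely has rank $r$ and the same range as $\hP$. Theorem~\ref{thm:main} gives (i) except with probability $e^{-8n}\le2^{-n}$. By Facts~\ref{fact:norm} and~\ref{fact:angle}, except with probability $p/2$,
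\[
\norm{M-\hM}\le\norm{M-PMP}+2\sigma_1\norm{P-\hP}+\beta\norm{\hP\bH\hP}
\le\sigma_{r+1}+2\sigma_1\err+\beta\big(2\sqrt r+\sqrt{2\log(2/p)}\big).
\]
The last term is $O(\gamma\alpha)$, and $\gamma\le\sigma_1$. This gives (ii).
\end{proof}

\subsection{Coherence of the output}\label{sec:coh}

Since $\mu_r(\hM)=\mu_r(\hP)$ and $\mu_r(M)=\mu_r(P)$, it remains to compare two projectors.

\begin{lemma}\label{lem:coh}
Let $\hP$ be the output of Algorithm~\ref{alg:proj}, let $\err$ be its error, and let $0<p\le1/2$. For some $\xi=O(\sqrt{1+\log(n/p)/r})$, with probability at least $1-p/2$,
\[
(1-\err)\sqrt{\mu_r(P)}-\xi\ \le\ \sqrt{\mu_r(\hP)}\ \le\ \sqrt{\mu_r(P)}+\xi .
\]
\end{lemma}

\begin{proof}
If $r>n/2$, both coherences lie in $[1,2]$ and we are done. So let $r\le n/2$.

For an orthogonal matrix $T$ with $TP=P$, the matrix $T\bS$ has the same law as $\bS$, so $T\hP T^\top$ has the same law as $\hP$. Hence $\norm{\hP w}$ has the same law for all unit vectors $w\in\ker P$. To bound it, we may take $w$ uniform on the unit sphere of $\ker P$ and independent of $\hP$. Given $\hP$, the function $w\mapsto\norm{\hP w}$ is $1$-Lipschitz, with mean square $\Tr(\hP(\Id-P))/(n-r)\le2r/n$. By Fact~\ref{fact:sphere} and a union bound, with probability at least $1-p/2$,
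\[
\norm{\hP(\Id-P)e_i}\le\xi\sqrt{r/n}\qquad\text{for all }i\in[n].
\]
Moreover, $(1-\err)\norm{Pe_i}\le\norm{\hP Pe_i}\le\norm{Pe_i}$. Apply the triangle inequality to $\hP e_i=\hP Pe_i+\hP(\Id-P)e_i$, maximize over $i$, and multiply by $\sqrt{n/r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}: (iii) and (iv)]
Squaring the upper bound and using $\mu_r(M)\ge1$ gives (iii). If $\alpha$ is below a small enough constant, then $\err\le1/2$ by (i). The lower bound and $\mu_r(\hM)\ge1$ then give
\[
\mu_r(M)\le8\mu_r(\hM)+8\xi^2=O\big(\mu_r(\hM)+\log(n/p)/r\big),
\]
which is (iv). The failure probabilities add up to at most $2^{-n}+p/2+p/2$.
\end{proof}

\begin{thebibliography}{DMNS06}
\small
\bibitem[CR09]{CR09} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
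\bibitem[DiN03]{DiN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem[dON25]{dON25} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
\bibitem[DL09]{DL09} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem[DTTZ14]{DTTZ14} C.~Dwork, K.~Talwar, A.~Thakurta and L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.
\bibitem[GDGK20]{GDGK20} Q.~Geng, W.~Ding, R.~Guo and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. \emph{AISTATS}, 2020. arXiv:1810.00877.
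\bibitem[HP14]{HP14} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. \emph{NIPS}, 2014.
\bibitem[HR13]{HR13} M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular vector computation. \emph{STOC}, 2013.
\bibitem[KRSY14]{KRSY14} V.~Karwa, S.~Raskhodnikova, A.~Smith and G.~Yaroslavtsev. Private analysis of graph structure. \emph{ACM Trans. Database Syst.}, 2014.
\bibitem[KVK25]{KVK25} A.~Khayatian, A.~Vullikanti and A.~Konar. Differentially private and scalable estimation of the network principal component. arXiv:2505.03858, 2025.
\bibitem[LNEN26]{LNEN26} D.~V.~Le, T.~D.~Nguyen, A.~Ene and H.~L.~Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691, 2026.
\bibitem[NEN26]{NEN26} T.~D.~Nguyen, A.~Ene and H.~L.~Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454, 2026.
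\bibitem[SS90]{SS90} G.~W.~Stewart and J.-G.~Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
\bibitem[Vad17]{Vad17} S.~Vadhan. The complexity of differential privacy. In \emph{Tutorials on the Foundations of Cryptography}, Springer, 2017.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wed72]{Wed72} P.-\AA.~Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 1972.
\end{thebibliography}

\appendix

\section{Deferred proofs}\label{sec:deferred}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Run Algorithm~\ref{alg:proj} with $P=Q$ the top-$r$ eigenprojector and $\gamma=\lambda_r-\lambda_{r+1}$. Given adjacent $M,M'$, choose $c$ so that $M+c\Id$ and $M'+c\Id$ are positive definite. The two runs are exactly the runs of the original algorithm on these adjacent matrices, so the proof of Theorem~\ref{thm:main} applies. The algorithm does not need to know $c$.
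\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tall}]
This is a reconstruction argument in the style of \cite{DiN03}. Flipping $x_i$ changes $M_x$ by $E=\pm\frac1me_i\mathbf 1_m^\top$. Here $\norm{EE^\top}_1=1/m$ and $\norm{E^\top E}_1=1$, so the two inputs are $1$-adjacent. For $m=1$ they differ in one entry.

Draw $\bx$ uniformly, and let $\hP$ be the output on $M_{\bx}$. Independently draw a uniform pair of distinct indices $i,j$, and let $q=\Pr[\bx_i\bx_j\hP_{ij}>0]$. Flipping $\bx_i$ preserves the law of $\bx$ and reverses the sign of $\bx_i\bx_j$. So privacy gives $q\le e(1-q)+0.1$, and hence $q<0.76$.

Suppose that the error is at most $1/4$, that is, $\norm{\bx-\hP\bx}^2\le n/16$. Then $\bx_k(\hP\bx)_k>0$ for all but at most $n/16$ indices $k$. Since $\hP$ has rank one, $\norm{\hP\bx}^2\,\hP_{ij}=(\hP\bx)_i(\hP\bx)_j$. Thus $\bx_i\bx_j\hP_{ij}>0$ unless $i$ or $j$ is one of the exceptions. An algorithm as in the statement would therefore have $q\ge0.99\cdot\frac78>0.86$, a contradiction.
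\end{proof}

\section{Background}\label{sec:background}

\subsection{Differential privacy}

The parameters $L,\beta,\tau$ are those of \eqref{eq:params}, and $\cE$ is any event.

\begin{fact}[Gaussian mechanism]\label{fact:gauss}
If $\normf{A-A'}\le\sqrt2$ and $\bG$ is a standard Gaussian matrix, then
\[
\Pr[A+\beta\bG\in\cE]\le e^{\eps/2}\,\Pr[A'+\beta\bG\in\cE]+\delta/2 .
\]
\end{fact}

\begin{proof}
By \cite[Theorem A.1]{DR14}, for $\eps_0\in(0,1)$, Gaussian noise of standard deviation greater than $D\sqrt{2\log(1.25/\delta_0)}/\eps_0$ makes a function of $\ell_2$-sensitivity $D$ $(\eps_0,\delta_0)$-private. Take $D=\sqrt2$, $\eps_0=\eps/2$ and $\delta_0=\delta/2$.
\end{proof}

\begin{fact}[Truncated Laplace mechanism, \cite{GDGK20}]\label{fact:lap}
Let $\bz$ be as in Algorithm~\ref{alg:proj}. If $|s-s'|\le\eps\tau/(2L)$, then
\[
\Pr[s-\bz\in\cE]\le e^{\eps/2}\,\Pr[s'-\bz\in\cE]+\delta/6 .
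\]
\end{fact}

\begin{proof}
Where both densities are positive, their ratio is at most $e^{L|s-s'|/\tau}\le e^{\eps/2}$. The rest of the support of $s-\bz$ is an end interval of length $|s-s'|\le\tau$. Its mass is at most $(e^{\eps/2}-1)/(2(e^L-1))\le\delta/6$.
\end{proof}

\begin{fact}[Basic composition, {\cite[Proposition 2.1 and Theorem 3.16]{DR14}}]\label{fact:comp}
Any function of the outputs of two independently run $(\eps/2,\delta/2)$-private algorithms is $(\eps,\delta)$-private.
\end{fact}

\subsection{Matrices and concentration}

\begin{fact}[Weyl's inequality, \cite{SS90}]\label{fact:weyl}
For all matrices $A,B$ of the same size and all $k$, we have $|\sigma_k(A)-\sigma_k(B)|\le\norm{A-B}$.
\end{fact}

\begin{fact}[{\cite[Theorem II.13]{DS01}}]\label{fact:norm}
A $k\times k$ standard Gaussian matrix $\bG$ satisfies $\Pr[\norm\bG>2\sqrt k+u]\le e^{-u^2/2}$ for all $u\ge0$.
\end{fact}

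The last two facts are used only for Theorem~\ref{thm:general}.

\begin{fact}[{\cite[Theorem I.5.5]{SS90}}]\label{fact:angle}
Orthogonal projectors $P_1,P_2$ of equal rank satisfy $\norm{P_1-P_2}=\norm{(\Id-P_2)P_1}$.
\end{fact}

\begin{fact}[{\cite[Theorem 5.1.4]{Ver18}}]\label{fact:sphere}
There is an absolute constant $c>0$ with the following property. If $\mathbf w$ is uniform on the unit sphere of $\R^k$ and $f$ is $1$-Lipschitz, then $\Pr[f(\mathbf w)>\mathbb Ef(\mathbf w)+u]\le2e^{-cku^2}$ for all $u\ge0$.
\end{fact}

\end{document}
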